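# A SHORT PROOF OF JIN'S THEOREM ON MIXED QUASI-VARIATIONAL INEQUALITIES WITH MAXIMAL η-MONOTONE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give a short, self-contained proof of Jin's existence and convergence theorem for multivalued mixed quasi-variational inequalities in Hilbert spaces, under his Lipschitz and monotonicity assumptions and a weaker condition on the constants. One weighted application of η-monotonicity replaces both the resolvent lemmas and the splitting argument of the original proof. One coefficient in Jin's statement differs from the one used in his proof. We obtain the version used in his proof in full. We obtain the printed version when the ratio τ/δ of the Lipschitz and strong monotonicity constants of η is at most $(1+\sqrt5)/2$, and show that it is false for every larger ratio. In the single-valued case, the same estimate gives convergence and stability of the perturbed algorithm.

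*Key words and phrases:* Mixed quasi-variational inequality, Maximal η-monotone mapping, Resolvent operator, Convergence, Stability.

2020 *Mathematics Subject Classification.* 49J40; 47H05; 47H10.

## 1. INTRODUCTION

A standard way to solve a variational inclusion is to rewrite it as a fixed point problem for a resolvent and then iterate. Huang and Fang [2] developed this method for maximal η-monotone mappings. They showed that if η is δ-strongly monotone and τ-Lipschitz, then the resolvent $J$ is single-valued and Lipschitz with constant $L=\tau/\delta$. Jin [3, Theorem 4.1] combined their results with the selection procedure of Nadler [5] to prove existence and convergence for a multivalued quasi-variational problem.

The work in that proof lies in estimating increments of $u-g(u)+J(g(u)-\rho N)$. Jin separates the resolvent from $u-g(u)$, applies the lemmas of [2], and then separates $u-g(u)$ a second time inside the argument of the resolvent. He repeats this computation for a perturbed algorithm.

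The purpose of this paper is to show that the expression can be estimated in one piece. Lemma 2.2 does so by applying η-monotonicity once, with a suitable weight. Its proof is a single chain of inequalities. It needs no earlier result on resolvents, and it gives the single-valuedness of $J$, the continuity of the iteration map and the contraction estimate together. Since $I-g$ now occurs only once, its coefficient drops from $1+L$ to $L$, which is best possible for every $L>1$.

This gain also settles a discrepancy in [3]. The statement there has the coefficient $1+\delta/\tau$, while its proof uses $1+\tau/\delta$. Our theorem contains the second version. It contains the first when $\tau/\delta\le(1+\sqrt5)/2$. For larger ratios the first cannot be proved, as Example 4.3 shows.

The fixed point formulation and the algorithms below are Jin's. The passage from geometrically decreasing steps to a solution is Nadler's argument, and the estimate for $I$ minus a strongly monotone Lipschitz mapping goes back to Zarantonello [7]. The norm identity in Lemma 2.2 is the classical symmetry lemma for inversion in a sphere; see [1, Chapter 1]. The closest precedent we know for counting a term only once concerns projections onto translates of a convex set, where firm nonexpansiveness saves a factor 2; see [6], [8]. That argument is not available here, since $J$ need not be nonexpansive.

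## 2. PRELIMINARIES

Let $H\ne\{0\}$ be a real Hilbert space. We write $CB(H)$ for its nonempty closed bounded subsets and $\mathcal H$ for the Hausdorff metric. Let
$$\eta,N:H\times H\to H,\qquad g:H\to H,\qquad S,T,G:H\to CB(H),\qquad M:H\times H\to 2^H,$$
and fix $\rho>0$. The problem of [3] is to find $u\in H$, $x\in Su$, $y\in Tu$ and $z\in Gu$ such that
$$0\in N(x,y)+M(g(u),z). \tag{2.1}$$
If $S,T$ are single-valued and $G=I$, it becomes
$$0\in N(Su,Tu)+M(g(u),u). \tag{2.2}$$

**Definition 2.1.** A mapping $P:H\to2^H$ is *η-monotone* if $\langle m_1-m_2,\eta(p_1,p_2)\rangle\ge0$ whenever $m_i\in P(p_i)$. It is *maximal η-monotone* if, in addition, $I+tP$ is onto for every $t>0$.

The following are Jin's assumptions. All constants are positive, and the inequalities hold for all arguments in $H$.

**(A1)** $\langle\eta(u,v),u-v\rangle\ge\delta\|u-v\|^2$ and $\|\eta(u,v)\|\le\tau\|u-v\|$.

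**(A2)** $\langle g(u)-g(v),u-v\rangle\ge\nu\|u-v\|^2$ and $\|g(u)-g(v)\|\le\mu\|u-v\|$.

**(A3)** $S,T,G$ are $\mathcal H$-Lipschitz with constants $\alpha,\beta,\gamma$, respectively.

**(A4)** $N$ is ξ-Lipschitz in its first argument and ζ-Lipschitz in its second, and
$$\langle N(x,y)-N(x',y),u-u'\rangle\ge r\|u-u'\|^2\qquad(x\in Su,\ x'\in Su').$$

**(A5)** Each $M(\cdot,z)$ is maximal η-monotone, and the resolvents $J^z=(I+\rho M(\cdot,z))^{-1}$ satisfy $\|J^z(v)-J^{z'}(v)\|\le\kappa\|z-z'\|$.

The Cauchy–Schwarz inequality gives $\delta\le\tau$, $\nu\le\mu$ and $r\le\xi\alpha$. We may therefore put
$$L=\frac\tau\delta\ge1,\qquad q=\sqrt{1-2\nu+\mu^2},\qquad s=\sqrt{1-2\rho r+\rho^2\xi^2\alpha^2}.$$

**Lemma 2.2.** *Assume (A1) and let $P$ be η-monotone. If $v_i\in p_i+\rho P(p_i)$ for $i=1,2$, and $v_1-v_2=b-a$, then*
$$\|a+p_1-p_2\|\le L(\|a\|+\|b\|).$$

*Proof.* Put $p=p_1-p_2$, $d=a+p$ and $\eta_0=\eta(p_1,p_2)$. We may assume $p\neq0$, since $L\ge1$. Let $\sigma=\max\{1,\|d\|/\|p\|\}$. Then
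$$\|\sigma p-\sigma^{-1}d\|=\|p-d\|=\|a\|.$$
This is trivial if $\sigma=1$, and otherwise both of the first two norms have square $\|d\|^2-2\langle p,d\rangle+\|p\|^2$. Since $b-d=v_1-v_2-p$, η-monotonicity gives $\langle b-d,\eta_0\rangle\ge0$. Hence
$$\delta\sigma\|p\|^2\le\langle\sigma p,\eta_0\rangle\le\langle\sigma p-\sigma^{-1}d+\sigma^{-1}b,\ \eta_0\rangle\le(\|a\|+\|b\|)\,\tau\|p\|.$$
Thus $\|d\|\le\sigma\|p\|\le L(\|a\|+\|b\|)$. □

The case $a=b=0$ shows that the resolvents in (A5) are single-valued. By maximality they are defined on all of $H$.

## 3. ITERATIVE ALGORITHMS

For $w=(u,x,y,z)\in H^4$ define
$$\Phi(w)=u-g(u)+J^z\big(g(u)-\rho N(x,y)\big).$$
Given two quadruples $w,w'$, we write Δ for the value of an expression at $w$ minus its value at $w'$.

**Lemma 3.1.** *Assume (A1) and (A5). Then $\Phi(w)=u$ if and only if the inclusion (2.1) holds. Moreover, for all $w,w'\in H^4$,*
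$$\|\Delta\Phi\|\le L\big(\|\Delta u-\Delta g\|+\|\Delta u-\rho\Delta N\|\big)+\kappa\|\Delta z\|. \tag{3.1}$$

*Proof.* The equation $\Phi(w)=u$ says that $g(u)-\rho N(x,y)\in g(u)+\rho M(g(u),z)$, which is (2.1). If $z'=z$, then (3.1) is Lemma 2.2 with $P=M(\cdot,z)$, $a=\Delta u-\Delta g$ and $b=\Delta u-\rho\Delta N$. By (A5), replacing $z'$ by $z$ changes $\Phi(w')$ by at most $\kappa\|\Delta z\|$. □

In this notation the two algorithms of [3] read as follows.

**Algorithm 3.1.** Fix $\lambda\in(0,1]$, $u_0\in H$, $x_0\in Su_0$, $y_0\in Tu_0$ and $z_0\in Gu_0$. Given $w_n=(u_n,x_n,y_n,z_n)$, put
$$u_{n+1}=(1-\lambda)u_n+\lambda\Phi(w_n). \tag{3.2}$$
Choose $x_{n+1}\in Su_{n+1}$ with
$$\|x_{n+1}-x_n\|\le\Big(1+\frac1{n+1}\Big)\mathcal H(Su_{n+1},Su_n),$$
and choose $y_{n+1}\in Tu_{n+1}$ and $z_{n+1}\in Gu_{n+1}$ in the same way. Such points exist by the definition of $\mathcal H$.

**Algorithm 3.2.** For problem (2.2), put $F(u)=\Phi(u,Su,Tu,u)$. Let $\alpha_n,\beta_n\in[0,1]$ with $\sum\alpha_n=\infty$, and let $e_n,f_n\in H$. Starting from any $u_0\in H$, put $u_{n+1}=Q_n(u_n)$, where
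$$Q_n(u)=(1-\alpha_n)u+\alpha_nF\big((1-\beta_n)u+\beta_nF(u)+\beta_nf_n\big)+\alpha_ne_n.$$

## 4. MAIN RESULTS

We first record Jin's condition on the constants, leaving one coefficient $c$ free. Put
$$A=\xi\alpha,\qquad B=\zeta\beta,\qquad h=cq+\kappa\gamma,\qquad k=(1-h)/L.$$
After cancelling τ, condition (4.2) of [3] is
$$\begin{cases}\left|\rho-\dfrac{r-kB}{A^2-B^2}\right|<\dfrac{\sqrt{(r-kB)^2-(A^2-B^2)(1-k^2)}}{A^2-B^2},\\[3mm] r>kB+\sqrt{(A^2-B^2)(1-k^2)},\quad A>B,\quad \rho B<k,\quad h<1.\end{cases} \tag{4.1}$$
Jin's proof uses $c=1+L$, and his statement has $c=1+1/L$.

**Theorem 4.1.** *Assume (A1)–(A5) and*
$$\theta:=L(q+s+\rho\zeta\beta)+\kappa\gamma<1. \tag{4.2}$$
*Then the sequences $u_n,x_n,y_n,z_n$ of Algorithm 3.1 converge strongly, and their limits form a solution of (2.1). Condition (4.2) holds whenever (4.1) holds with some $c\ge L$.*

*Proof.* Let $w,w'\in H^4$ satisfy $x\in Su$, $x'\in Su'$ and
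$$\|\Delta x\|\le\alpha\|\Delta u\|,\qquad\|\Delta y\|\le\beta\|\Delta u\|,\qquad\|\Delta z\|\le\gamma\|\Delta u\|. \tag{4.3}$$
Expanding the squares and using (A2) and (A4), we get
$$\|\Delta u-\Delta g\|\le q\|\Delta u\|,\qquad\|\Delta u-\rho(N(x,y)-N(x',y))\|\le s\|\Delta u\|.$$
Also $\|N(x',y)-N(x',y')\|\le\zeta\beta\|\Delta u\|$. So (3.1) gives
$$\|\Delta\Phi\|\le\theta\|\Delta u\|. \tag{4.4}$$

Increase $\alpha,\beta,\gamma$ slightly, keeping $\theta<1$. The assumptions remain valid, and now (4.3) holds for the pair $w_{n+1},w_n$ for all large $n$. For these $n$, (3.2) and (4.4) give
$$\|u_{n+2}-u_{n+1}\|\le(1-\lambda+\lambda\theta)\|u_{n+1}-u_n\|.$$
By (4.3), the increments of $w_n$ are therefore summable, so $w_n$ converges in $H^4$ to some $w^*=(u^*,x^*,y^*,z^*)$. We have $\operatorname{dist}(x_n,Su^*)\le\alpha\|u_n-u^*\|\to0$ and $Su^*$ is closed, so $x^*\in Su^*$. Likewise $y^*\in Tu^*$ and $z^*\in Gu^*$. By (3.1), Φ is continuous, so (3.2) gives $\Phi(w^*)=u^*$. By Lemma 3.1, $w^*$ solves (2.1).

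For the last assertion, square the first line of (4.1) and simplify:
$$(A^2-B^2)\rho^2-2(r-kB)\rho+1-k^2<0.$$
This is $s^2<(k-\rho B)^2$. Since $\rho B<k$, it follows that $s+\rho B<k$, that is, $h+L(s+\rho B)<1$. If $c\ge L$, the left side is at least θ. □

**Remark 4.2.** The choice $c=1+L$ gives [3, Theorem 4.1] in the form used in its proof, with no further restriction. The printed choice $c=1+1/L$ satisfies $c\ge L$ exactly when $L\le(1+\sqrt5)/2$, so in that range the printed theorem follows as well. The next example shows that no $c\in[0,L)$ suffices when $L>1$. In particular, the printed theorem is false for every $L>(1+\sqrt5)/2$.

**Example 4.3.** Let $L>1$ and $0\le c<L$, and choose $\varphi\in(0,\pi/2)$ with $\cos\varphi=1/L$. Take $H=\mathbb C$ with $\langle u,v\rangle=\operatorname{Re}(u\bar v)$. Put $m=ie^{i\varphi}/\sin\varphi$ and
$$\eta(u,v)=e^{i\varphi}(u-v),\qquad M(u,z)=\{mu\},\qquad g(u)=-u/m,$$
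$$N(x,y)=x+1,\qquad Su=\{u\},\qquad Tu=Gu=\{0\}.$$
Then $N(u,0)+M(g(u),0)=\{1\}$ for every $u$, so (2.1) has no solution.

On the other hand, $\langle mv,e^{i\varphi}v\rangle=0$ for all $v$, and $m$ is not real. Hence $M(\cdot,z)$ is maximal η-monotone. For any $\varepsilon>0$, assumptions (A1)–(A5) hold with
$$\delta=\cos\varphi,\quad\nu=\sin^2\varphi,\quad\mu=\sin\varphi,\quad\tau=\alpha=\xi=r=\rho=1,\quad\beta=\gamma=\zeta=\kappa=\varepsilon.$$
Thus $\tau/\delta=L$, $q=1/L$, $A=1$, $B=\varepsilon^2$ and $h=c/L+\varepsilon^2$. For small ε we have $h<1$ and $0<B<k<1$. Since
$$(1-kB)^2-(1-B^2)(1-k^2)=(k-B)^2>0,$$
the second line of (4.1) holds, and the first line reduces to the true inequality $B(k-B)<k-B$. So (4.1) is satisfied.

Finally, (4.4) also yields Jin's second result [3, Theorem 4.3], for the same values of $c$ as in Theorem 4.1.

**Theorem 4.4.** *Let $S,T$ be single-valued, $G=I$ and $\gamma=1$. Assume (A1)–(A5) and (4.2), and let $e_n\to0$ and $f_n\to0$. Then (2.2) has a unique solution $u^*$. For an arbitrary sequence $\{y_n\}$ in $H$, put $\epsilon_n=\|y_{n+1}-Q_n(y_n)\|$. Then:*

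(I) *the sequence of Algorithm 3.2 converges strongly to $u^*$;*

(II) *if $\sum\epsilon_n<\infty$, then $y_n\to u^*$;*

(III) *if $y_n\to u^*$, then $\epsilon_n\to0$.*

*Proof.* Any two quadruples of the form $(u,Su,Tu,u)$ satisfy (4.3), so $F$ is a θ-contraction by (4.4). By Banach's theorem and Lemma 3.1, its unique fixed point $u^*$ is the unique solution of (2.2).

The argument of the outer $F$ in $Q_n(u)$ lies within $\|u-u^*\|+\|f_n\|$ of $u^*$. Putting $t_n=(1-\theta)\alpha_n$ and $\omega_n=(\|e_n\|+\|f_n\|)/(1-\theta)\to0$, we obtain
$$\|Q_n(u)-u^*\|\le(1-t_n)\|u-u^*\|+t_n\omega_n. \tag{4.5}$$
If $y_n\to u^*$, this shows that $Q_n(y_n)\to u^*$, which proves (III).

For (II) we use the standard recursion argument (cf. [4]). Fix $\omega>0$ and put $D_n=\max\{\|y_n-u^*\|-\omega,0\}$. Once $\omega_n\le\omega$, (4.5) gives $D_{n+1}\le(1-t_n)D_n+\epsilon_n$. Hence, for large $j$ and all $n\ge j$,
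$$D_{n+1}\le D_j\prod_{i=j}^n(1-t_i)+\sum_{i\ge j}\epsilon_i.$$
The product tends to $0$ as $n\to\infty$, because $\sum t_i=\infty$. Letting $j\to\infty$ then gives $D_n\to0$. Since ω was arbitrary, (II) follows. Statement (I) is the case $y_n=u_n$, in which $\epsilon_n=0$. □

## REFERENCES

[1] S. AXLER, P. BOURDON AND W. RAMEY, *Harmonic Function Theory*, 2nd ed., Springer, New York, 2001.

[2] N.J. HUANG AND Y.P. FANG, A new class of general variational inclusions involving maximal η-monotone mappings, *Publ. Math. Debrecen*, **62** (2003), 83–98.

[3] M.M. JIN, Generalized nonlinear mixed quasi-variational inequalities involving maximal η-monotone mappings, *J. Inequal. Pure and Appl. Math.*, **7**(3) (2006), Art. 114.

[4] L.S. LIU, Ishikawa and Mann iterative process with errors for nonlinear strongly accretive mappings in Banach spaces, *J. Math. Anal. Appl.*, **194** (1995), 114–125.

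[5] S.B. NADLER, Multi-valued contraction mappings, *Pacific J. Math.*, **30** (1969), 475–488.

[6] YU. NESTEROV AND L. SCRIMALI, Solving strongly monotone variational and quasi-variational inequalities, *Discrete Contin. Dyn. Syst.*, **31** (2011), 1383–1396.

[7] E.H. ZARANTONELLO, *Solving Functional Equations by Contractive Averaging*, Technical Report 160, Mathematics Research Center, University of Wisconsin, Madison, 1960.

[8] *Second-order dynamical systems with fixed-time stability for inverse quasi-variational inequality problems*, preprint, arXiv:2612.30359 (2026).
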